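\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\op}[1]{\langle #1\rangle}
\newcommand{\spine}{\mathrm{sp}}
\newcommand{\Gen}{\mathrm{Gen}}
\newcommand{\Take}{\mathrm{Take}}
\newcommand{\Give}{\mathrm{Give}}
\newcommand{\Pop}{\mathrm{Pop}}
\newcommand{\Close}{\mathrm{Close}}
\newcommand{\Used}{\mathit{Used}}
\newcommand{\Back}{\mathit{Back}}
\newcommand{\rt}{\mathit{root}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\T}{\mathcal{T}}

\title{Functional Uncertainty with Off-Path Constraints:\\
The Boundary of Decidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical algorithms for functional uncertainty decide whether a feature
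description is satisfiable. Lexical-Functional Grammar (LFG) asks for more:
some choice of the uncertain paths must have a minimal model that passes
further tests, such as constraining equations and coherence. The paths may
also carry off-path constraints. We determine for which kinds of off-path
constraints this problem is decidable, for descriptions without sets in which
a chosen path may create structure. If defining off-path constraints only
assign atomic values, it is decidable for all monadic second-order tests, even
with cycles. If they may equate an attribute of a node on the path with a fixed
node, and cycles are admitted, it is undecidable, already for one uncertainty
constraint and one constraining equation. Off-line parsable grammars then
generate every recursively enumerable set of non-empty strings. The existence
of an acyclic solution remains decidable, even with nested uncertainty,
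provided that no off-path equation has both sides starting on the path.
\end{abstract}

\section{Introduction}

The subject of this paper is the recognition problem for LFG~\cite{KB82} in the
presence of functional uncertainty~\cite{KZ89,KM88}. An uncertainty constraint
$xLy$ says that some path from the regular language $L$ leads from $x$ to $y$.
Take the question \emph{Which letter did Ann say that Eve wrote?} If $s$ stands
for the sentence and $x$ for the fronted phrase, the dependency is described by
$s\ \mathit{focus}\ x\land s\ \mathit{comp}^*\,\mathit{obj}\ x$, however deeply
the gap is embedded. Many languages also mark the clauses that lie between the
filler and the gap. To describe this, the regular expression is annotated with
\emph{off-path constraints}~\cite{Dal93}, which are asserted at the nodes that
the path visits. Thus
\[
  s\ \bigl(\mathit{comp}\,\op{\mathit{focus}\doteq x}\bigr)^*\,\mathit{obj}\ x
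\]
makes $x$ the focus of every intervening clause. We call such an off-path
equation \emph{anchored}, since one of its sides is a fixed node. Equations of
this shape occur, e.g., in Asudeh's analysis of Irish
complementizers~\cite{Asu12}.

For descriptions without off-path constraints, Kaplan and Maxwell~\cite{KM88}
decided satisfiability under an acyclicity condition.
Backofen~\cite{Bac94} removed the condition, and in~\cite{Bac96} he exhibited
the two algorithms as different controls on one rule system. Adding classical
negation to feature terms with uncertainty and path agreement leads to
undecidability~\cite{BBNNS93}. These results concern the existence of a model,
but grammaticality in LFG depends on a particular model. One first builds the
minimal model of the \emph{defining} equations. Constraining equations,
negative constraints, completeness and coherence are then tested on that model.
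A disjunctive description has one minimal model for each disjunct, and $xLy$ is
in general an infinite disjunction. So a parser has to decide whether one of
infinitely many minimal models passes the tests. Off-line parsability, which
makes recognition decidable for the basic formalism~\cite{KB82,WK20}, bounds
only the number of constituent structures.

In this paper, we classify this problem by the kinds of defining off-path
constraints that are allowed. Constraints that assign atomic values are always
available, and the tests are arbitrary monadic second-order sentences. Besides
anchored equations, we consider \emph{nested} uncertainty and \emph{local}
equations, in which both sides start at the current node of the path. The
outcome is as follows.

\begin{center}
\begin{tabular}{l|l|l}
further off-path constraints & any solution & acyclic solution\\ \hline
none & decidable & decidable\\
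anchored & undecidable & decidable\\
nested, with or without anchored & undecidable & decidable, not primitive recursive\\
local, with or without the others & undecidable & undecidable
\end{tabular}
\end{center}

The main result is the undecidability for anchored equations. It needs only one
uncertainty constraint and one constraining equation, and no sorts or negation.
It is even undecidable whether the graph with a single node is among the
minimal models. Hence coherence, which restricts the candidate structures, does
not help. It follows that off-line parsable grammars with anchored equations
generate all recursively enumerable sets of non-empty strings. This is a
counterpart for LFG of the theorem of Peters and Ritchie on transformational
grammar~\cite{PR73}. The difficulty comes entirely from minimality. Without
local equations, mere satisfiability with disjoint sorts can be expressed in
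the hybrid graded $\mu$-calculus and is decidable~\cite{BLMV08}. So cycles,
which in~\cite{Bac96} only call for a more expensive control, separate the
decidable from the undecidable once anchored equations and tests are present.

We know of no earlier classification of this problem. Cycles are known to make
generation undecidable~\cite{Wed14}, but there the constituent structure is
unbounded, whereas here it is given. Choosing paths so that an equation follows
from other equations is the subject of monadic rigid
$E$-unification~\cite{GV99}, where the number of equations is fixed by the
input. Satisfiability for regular sets of formulas is studied in~\cite{MMV24}.
Our decision procedures use the saturation method for well-structured
systems~\cite{ACJT96,FS01}, and the first of them builds on two rules
of~\cite{Bac96}. Throughout, we read uncertainty as in~\cite{KM88,Bac96}, so
that a chosen path may create nodes. We do not treat set-valued features.

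Section~2 collects the standard facts that we use, and Section~3 defines the
problem. Section~4 provides a tool from which Sections~5 and~6 obtain the two
decision procedures. Section~7 contains the lower bounds for nested and local
constraints. The main result is proved in Section~8, which can be read directly
after Section~3. In Section~9, we show that a stricter notion of minimality
restores decidability for all clauses without local equations.

\section{Preliminaries}

A \emph{signature} has finite sets $F$ of features, $S$ of sorts and $X$ of
variables. It is part of the input. A \emph{path} is a word over $F$. Two paths
\emph{diverge} if they are different and neither is a prefix of the other.

A \emph{structure} is a set of nodes with a partial function for each feature,
a set of nodes for each sort, and a node for each variable. We do not require
sorts to be disjoint, since this can be tested. A node is \emph{named} if a
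variable denotes it. A \emph{feature graph} is a finite structure in which
every node is reachable from a named node. It is \emph{acyclic} if no non-empty
path leads from a node to itself. Homomorphisms preserve edges, sorts and
variables. If all nodes of a structure are reachable from named nodes, it has
at most one homomorphism into any other structure. Hence two such structures
are isomorphic if each maps into the other.

A \emph{tree} is a finite, non-empty, prefix-closed set of paths, each of which
carries a subset of some finite set of labels. A set of trees is definable in
monadic second-order logic (MSO) iff it is regular, i.e., recognized by a
deterministic bottom-up automaton, and the translations are
effective~\cite{TW68}. An \emph{MSO transduction} defines a structure by MSO
formulas inside a bounded number of copies of another one. Every MSO sentence
about its output can be translated effectively into one about its
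input~\cite{CE12}. We use this for constructions such as gluing leaves to other
nodes and attaching paths of bounded length.

A set of vectors over $\Nat$ is \emph{Presburger} if it is first-order
definable in $(\Nat,+)$. Inclusion between such sets is decidable, and the set
of letter counts of a context-free language is effectively
Presburger~\cite{Par66,GS66}. We write $m\preceq m'$ if $m\le m'$ componentwise
and the two vectors are zero in the same components. \emph{Upward closed} always
refers to $\preceq$. By Dickson's lemma, an upward closed set has finitely many
minimal elements, and every increasing chain of upward closed sets becomes
constant.

\section{Clauses, Instances, and Solutions}

An \emph{off-path constraint} is a statement about a current node $n$. There
are four kinds, where $u,v$ are paths, $A$ is a sort and $L$ is a path
expression:
\[
\begin{array}{lll}
\op{u:A} & \mbox{\emph{value}} & \mbox{$u$ leads from $n$ to a node of sort $A$,}\\
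\op{u\doteq x} & \mbox{\emph{anchored}} & \mbox{$u$ leads from $n$ to $x$,}\\
\op{L} & \mbox{\emph{nested}} & \mbox{some word of $L$ can be read from $n$,}\\
\op{u\doteq v} & \mbox{\emph{local}} & \mbox{$u$ and $v$ lead from $n$ to the same node.}
\end{array}
\]
A \emph{path expression} is a regular expression whose letters are features and
off-path constraints, with finite depth of nesting. A word is read from left to
right. A feature moves the current node along an edge, which must exist, and an
off-path constraint must hold at the current node. In LFG notation, the current
node is the $\rightarrow$ of the preceding feature and the $\leftarrow$ of the
following one. The \emph{spine} $\spine(w)$ of a word $w$ is its subsequence of
features.

A \emph{constraint} $xLy$ holds if some word of $L$ can be read from $x$ and
ends at $y$. This covers $x\doteq y$, $xfy$ and $Ax$, and an inside-out
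constraint is just a constraint with a new source variable. A \emph{clause} is
a finite conjunction of constraints. It is \emph{plain} if all its off-path
constraints are value constraints.

An \emph{instance} of a clause is obtained by choosing a word for every
constraint and, recursively, for every occurrence of a nested constraint in a
chosen word. After naming the visited nodes by new existential variables, an
instance $\psi$ is a finite conjunction of atomic formulas. Its \emph{minimal
model} is the feature graph obtained by identifying equated variables and
closing under the functionality of features. A structure satisfies $\psi$ iff
the minimal model maps into it. In particular, equivalent instances have
isomorphic minimal models.

A \emph{test} is an MSO sentence about feature graphs. A \emph{solution} of a
clause $\phi$ and a test $\theta$ is a graph that satisfies $\theta$ and is the
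minimal model of an instance of $\phi$. \emph{Solvability} is the problem
whether there is a solution, and \emph{acyclic solvability} is the problem
whether there is an acyclic one. The second is a special case of the first,
since acyclicity is a test.

Atomic values are represented by sorts. Tests can then express the absence of
clashes, completeness, coherence, and all Boolean combinations of constraining
and existential constraints, with or without uncertainty. They also cover
\emph{constraining} off-path conditions of any of the four kinds. One replaces
the condition by $\op{\epsilon:P}$ for a new sort $P$, and tests that it holds
at all nodes of sort $P$. An off-line parsable grammar assigns to a string a
finite, computable set of constituent structures. Each of them yields finitely
many pairs of a clause and a test, and the string is grammatical iff one of
these pairs has a solution.

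\section{Generating Trees with Tokens}

Many chosen paths can run through the same node, and a test can notice how much
they contribute together. The following device keeps track of this.

A \emph{token grammar} has a finite set $Q$ of states and productions of the
forms
\[
  q\to 1,\qquad q\to c,\qquad q\to q'\land q'',\qquad q\to f\,q' .
\]
They allow a token in state $q$ at a node $p$ to stop, to write the label $c$
at $p$ and stop, to split into two tokens at $p$, and to move to $pf$,
respectively. A \emph{derivation} from a multiset $m\in\Nat^Q$ starts with the
tokens $m$ at the root, and ends after finitely many steps when all tokens have
stopped. It \emph{generates} the tree consisting of the root and all visited
nodes, with the sets of labels written there. For a set $\T$ of trees, let
$\Gen(\T)$ be the set of all $m$ from which some tree in $\T$ can be generated.

\begin{lemma}\label{gen}
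If $\T$ is regular, then $\Gen(\T)$ is upward closed and effectively Presburger.
\end{lemma}

\begin{proof}
An additional token can copy the behaviour of a token that starts in the same
state, and this does not change the generated tree. So $\Gen(\T)$ is upward
closed for every $\T$.

Consider what happens at a single node. If we treat the labels $c$ and the
moves $fq'$ as terminal symbols, the productions form a context-free grammar.
Let $Y_q$ be the language derived from $q$, and let $\hat q$ be a new letter.
The letter counts of $(\bigcup_q\hat q\,Y_q)^*$ show that the following relation
is effectively Presburger: the tokens $m$ can write exactly the label set
$\lambda$ at their node and send the tokens $m_f$ along each feature $f$.

Fix a deterministic bottom-up automaton for $\T$. For a state $z$ of this
automaton, let $R^h_z$ be the set of multisets that generate a tree of height
less than $h$ on which the automaton reaches $z$. Then $R^0_z=\emptyset$. A
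child $f$ is present iff $m_f\neq0$, and the derivations below different
children are independent. So a fixed Presburger formula defines the sets
$R^{h+1}_z$ from the sets $R^h_z$. For each $z$, these sets form an increasing
chain of upward closed sets. Hence we eventually find an $h$ with
$R^{h+1}_z=R^h_z$ for all $z$, after which nothing changes. The union of the
$R^h_z$ for accepting $z$ is $\Gen(\T)$.
\end{proof}

\section{Solving Plain Clauses}

We first reduce all value constraints to the form $\op{\epsilon:A}$. Replace
$\op{u:A}$ by $\op{\epsilon:A_u}$ with a new sort $A_u$, and let $G$ be the
minimal model of an instance of the new clause. From each node of sort $A_u$,
follow $u$ as far as possible in $G$. If we stop at $n$ and a suffix $v$ of $u$
is left, add a node $(n,v')$ with its incoming edge for each non-empty prefix
$v'$ of $v$, unless it is already there. Give the end of $u$ the sort $A$, and
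finally forget the new sorts. The result satisfies the corresponding old
instance and maps into all its models, so it is the minimal model of that
instance. The construction is an MSO transduction, and we translate the test
accordingly.

Fix a finite automaton without $\epsilon$-moves that contains automata for all
path expressions of the clause. A \emph{bundle} $B$ is a non-empty finite
multiset of pairs of its states. An instance of the \emph{bundle constraint}
$xBy$ consists of a non-empty path $u$ and, for every element $(q,q')$ of $B$,
a word with spine $u$ that takes the automaton from $q$ to $q'$. It asserts
that all these words can be read from $x$ and end at $y$.

A \emph{bundle clause} is a conjunction of equations $x\doteq y$, sort
constraints $Ax$ and bundle constraints. Variables that are equated are treated
as the same. A word with empty spine amounts to an equation and one of finitely
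many sets of sort constraints. So a plain clause with $k$ constraints can be
replaced by a finite disjunction of bundle clauses with at most $k$ bundles,
without changing the set of minimal models. We apply two rules to these
clauses. They are versions of the rules (Eq2) and (Pre) of~\cite{Bac96} in
which the words along a common path are collected.
\[
\mbox{(Eq)}\ \ \frac{xBy\land xB'z\land\psi}{x(B+B')y\land y\doteq z\land\psi}
\qquad\quad
\mbox{(Pre)}\ \ \frac{xBy\land xB'z\land\psi}{x(B+B_1)y\land yB_2z\land\psi}
\]
In (Pre), we choose a state $r$ for each element $(q,q')$ of $B'$, and put
$(q,r)$ into $B_1$ and $(r,q')$ into $B_2$. An instance is \emph{pre-solved} if
the paths of any two bundle constraints with the same source diverge.

\begin{lemma}\label{rules}
The minimal models of the instances of a bundle clause $\gamma$ are exactly the
minimal models of the pre-solved instances of the clauses derivable from
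$\gamma$.
\end{lemma}

\begin{proof}
Since features are functional, every instance of the conclusion of a rule is
equivalent to an instance of its premise. For (Pre), we obtain the words for
$B'$ by concatenating the matching words for $B_1$ and $B_2$.

Conversely, suppose that an instance is not pre-solved. Then it has constraints
$xBy$ and $xB'z$ with paths $u$ and $uv$. If $v$ is empty, we apply (Eq).
Otherwise we cut every word for $B'$ after $|u|$ features and apply (Pre) with
the states reached there. In both cases we get an equivalent instance of the
conclusion, and the total length of the paths of the bundle constraints
decreases. So we eventually reach a pre-solved instance.
\end{proof}

Derivations can be infinite, and the bundles can grow without bound. We
therefore apply the rules backwards, to sets of clauses.

\begin{theorem}\label{plain}
Solvability is decidable for plain clauses and arbitrary tests.
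\end{theorem}

\begin{proof}
The rules never increase the number of bundles. A bundle clause with at most
$k$ bundles is given by one of finitely many \emph{shapes} and a vector. The
shape records the equations, the sort constraints, and the source and target of
each bundle. The vector lists the multiplicities in the bundles. We compare
clauses of equal shape by $\preceq$. Let $W_0$ be the set of these clauses that
have a pre-solved instance whose minimal model passes the test.

Fix a shape, and take a new feature $f_x$ for each class of equated variables.
Represent an element $(q,q')$ of the $j$-th bundle $xBy$ by a token. This token
moves along $f_x$, follows a word from $q$ to $q'$ while writing its sorts, and
finally writes $j$. Pre-solved instances correspond to the derivations in whose
tree every label $j$ occurs at exactly one node, and these nodes are distinct
leaves of depth at least two. To get the minimal model, we drop the root, let
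the node $f_x$ represent $x$ (adding it if necessary), glue each leaf $j$ to
the target of the $j$-th bundle, and add the sort constraints. No further
identification is needed, since only leaves are glued to other nodes. This is
an MSO transduction. By Lemma~\ref{gen}, $W_0$ is upward closed and effectively
Presburger.

Let $W_{i+1}$ consist of $W_i$ and all clauses from which one rule application
leads into $W_i$. Both rules are Presburger relations. If $\gamma$ rewrites to
$\delta$ and $\gamma\preceq\gamma'$, then $\gamma'$ rewrites to some
$\delta'\succeq\delta$, since an additional pair can be split like an existing
copy of it. So all $W_i$ are upward closed and effectively Presburger, and we
eventually find an $i$ with $W_{i+1}=W_i$. By Lemma~\ref{rules}, a bundle
clause has a solution iff it lies in this set.
\end{proof}

\section{Finding Acyclic Solutions}

Now let $\phi$ be any clause without local equations. We describe its instances
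by a token grammar with labels in $S\cup X$, again using new features $f_x$.
For each variable $x$, the start state $q_0$ sends a token along $f_x$ that
writes $x$. For each constraint $xLy$, it sends a token along $f_x$ that follows
a word of $L$ and then writes $y$. At each off-path constraint, a token is split
off. It follows $u$ and writes $A$ for $\op{u:A}$, follows $u$ and writes $x$
for $\op{u\doteq x}$, and follows a word of $L'$ for $\op{L'}$.

The \emph{minimal model} of a derivation from $q_0$ is obtained from its tree by
identifying nodes that carry a common variable and closing under functionality.
It is the minimal model of the corresponding instance with an additional root.
We keep this root and adapt the test. We may assume that a state with a
production $q\to fq'$ has no other production. We extend the grammar by allowing
a token in such a state to \emph{exit}, i.e., to write a new label $[q]$ and
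stop.

Call a node of a tree a \emph{pointer} if it carries a variable. Let
$C_1,\dots,C_n$ be an ordered partition of $X$. A \emph{layering} consists of
derivations of trees $D_0,\dots,D_n$ in the extended grammar such that
\begin{itemize}
\item[(La1)] every pointer of $D_i$ is a leaf other than the root, its variables
  lie in one class $C_j$ with $j>i$ (it \emph{points to} $j$), and tokens exit
  only at pointers,
\item[(La2)] every class $C_j$ is connected under the relation of occurring
  together at a pointer, and
\item[(La3)] $D_0$ is derived from $q_0$, and $D_j$ for $j>0$ is derived from
  the multiset of the tokens that exit at pointers to $j$.
\end{itemize}
Its graph $G(D)$ is obtained by gluing all pointers to $j$ to the root of $D_j$
and forgetting the exit labels. This graph is acyclic.

\begin{lemma}\label{layer}
The graphs of layerings are exactly the acyclic minimal models of the
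derivations from $q_0$ without exits.
\end{lemma}

\begin{proof}
Given a layering, let every exiting token continue as the token that represents
it in (La3). This gives a derivation $t$ from $q_0$ without exits. Let $M$ be
its minimal model. A node $p$ of the tree of $t$ is a path, and following it
from the root of $G(D)$ gives a node $h(p)$. The map $h$ preserves edges and
labels, and every edge and label of $G(D)$ comes from $t$. So it suffices to
show that $h(p)=h(p')$ implies that $p$ and $p'$ are identified in $M$. By
functionality, we need to show this only when $h(p)$ is the root of some $D_j$.

We use induction on $j$, the case $j=0$ being trivial. For $j>0$ we have
$p=p_1p_2$, where $h(p_1)$ is the root of some $D_i$ with $i<j$, and $p_2$ is a
pointer to $j$ in $D_i$. Every variable $x$ at this pointer is written in $t$ at
a node $p_1'p_2$ with $h(p_1')=h(p_1)$. By induction and functionality, $p$ is
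identified with $x$. In particular, the variables at any one pointer to $j$ are
identified with each other. By (La2), all of $C_j$ is identified, which
completes the induction.

Conversely, let $t$ have an acyclic minimal model $M$. Let $C_1,\dots,C_n$ be
the classes of variables that denote the same node of $M$. Order them so that
non-empty paths lead only from lower to higher classes. We construct
$D_0,\dots,D_n$ in turn. Place the tokens of layer $i$ at one root, let them run
as they do in $t$, and cut the resulting tree at its topmost pointers. A token
that is about to leave such a pointer exits instead. Inductively, for $i>0$ all
tokens of layer $i$ come from nodes of $t$ that denote the node of $C_i$, and
their first action is a move. Hence the variables at a pointer of $D_i$ lie in
one class $C_j$ with $j>i$, and the tokens exiting there come from nodes that
denote the node of $C_j$. Thus (La1) and (La3) hold.

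Suppose that some $C_j$ splits into two non-empty parts that never meet at a
pointer. Replace its node in $G(D)$ by two copies, one for each part, both with
all its sorts and outgoing edges. Glue each pointer to $j$ to the copy for its
own variables. This is still a model of $t$, and it separates two variables
that are equal in $M$, a contradiction. So (La2) holds, and $M=G(D)$ by the
first part.
\end{proof}

\begin{theorem}\label{acyclic}
Acyclic solvability is decidable for clauses without local equations and
arbitrary tests.
\end{theorem}

\begin{proof}
We try all ordered partitions of $X$. Conditions (La1) and (La2), together with
the requirement that $G(D)$ pass the test, are an MSO property of the tree whose
immediate subtrees are $D_0,\dots,D_n$. By considering the states of an
automaton on these subtrees, we write this property as a finite union of
products $\T_0\times\dots\times\T_n$ of non-empty regular sets. Fix one product.
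It remains to decide whether (La3) can be met in it.

The \emph{exit vector} of a derivation in layer $i$ counts, for each $j>i$ and
each state $q$, the tokens that exit in state $q$ at pointers to $j$. Let
$U_{n+1}$ consist of the empty tuple. Let $U_i$ be the set of tuples
$(m_i,\mathbf m)$, with $\mathbf m=(m_{i+1},\dots,m_n)$, such that some tree in
$\T_i$ has a derivation from $m_i$ whose exit vector $\mathbf e$ satisfies
$\mathbf m+\mathbf e\in U_{i+1}$. Then (La3) can be met iff
$(q_0,0,\dots,0)\in U_0$. We show by downward induction that $U_i$ is upward
closed and effectively Presburger.

Copying tokens of $m_i$ keeps the tree and replaces $\mathbf e$ by some
$\mathbf e'\succeq\mathbf e$. So $U_i$ is upward closed. As $U_{i+1}$ has
finitely many minimal elements, there is a $b\ge1$ such that membership in
$U_{i+1}$ is unchanged when all components are truncated at $b$. This is a
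Presburger statement for each $b$, so we can find such a $b$.

Now let every exiting token add an arbitrary index from $\{1,\dots,b\}$ to its
label. For the resulting tree, let $\mathbf d$ count, for each $j$ and $q$, the
different indices that occur with $[q]$ at pointers to $j$. We always have
$\mathbf d\preceq\mathbf e$, and for every derivation the indices can be chosen
so that $\mathbf d$ is the truncation of $\mathbf e$. In the latter case
$\mathbf m+\mathbf d$ and $\mathbf m+\mathbf e$ have the same truncation. Let
$\T_{i,\mathbf d}$ be the regular set of indexed trees that have the count
$\mathbf d$ and lie in $\T_i$ when the indices are erased. Then
\[
  U_i=\bigcup_{\mathbf d}\ \Gen(\T_{i,\mathbf d})\times
  \{\mathbf m\mid \mathbf m+\mathbf d\in U_{i+1}\}.
\]
The union is finite, and Lemma~\ref{gen} applies.
\end{proof}

\begin{corollary}
Recognition is decidable for off-line parsable grammars without sets whose
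defining off-path constraints are value constraints. If f-structures are
required to be acyclic, anchored and nested constraints may be allowed as well.
\end{corollary}

\section{Local Equations and Nested Uncertainty}

Local equations cannot be added to either theorem. The reason is the familiar
one that iterated path equations can encode correspondence problems.

\begin{proposition}\label{local}
Solvability and acyclic solvability are undecidable for clauses with local
equations.
\end{proposition}

\begin{proof}
Let $(u_i,v_i)$ be the pairs of an instance of Post's correspondence problem.
Take its letters, its indices $i$ and two further symbols $g,h$ as features,
and consider
\[
 x\ \op{g\doteq h}\,\Bigl(\bigcup_i\ \op{i\,g\doteq g\,u_i}\,
 \op{i\,h\doteq h\,v_i}\ i\Bigr)^+\ y .
\]
The minimal model for the spine $i_1\cdots i_k$ consists of this path and the
tree of prefixes of $u_{i_1}\cdots u_{i_k}$ and $v_{i_1}\cdots v_{i_k}$. The
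features $g$ and $h$ lead from the $j$-th node of the path to
$u_{i_1}\cdots u_{i_j}$ and $v_{i_1}\cdots v_{i_j}$. This model is acyclic, and
it passes the test $yg=yh$ iff the two words are equal.
\end{proof}

With nested uncertainty, the paths that run through a node can serve as the
units of a counter. A test can make sure that at least one unit is removed by a
decrement, but not that only one is. A cycle allows us to check afterwards that
no unit was lost. This use of a budget is known from lossy counter
machines~\cite{May03}.

\begin{theorem}\label{nested}
For clauses with value and nested constraints only, solvability is undecidable,
and acyclic solvability is not primitive recursive.
\end{theorem}

\begin{proof}
Take a machine with counters $1$ and $2$, both initially zero. Its halting
problem is undecidable~\cite{Min67}. Add a reserve counter $0$, so that every
instruction is a zero test or a \emph{transfer} of one unit from a counter $i$
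to a counter $j$. The original machine halts iff the new one halts from
$(n,0,0)$ for some $n$.

Take the instructions and two symbols $b,e$ as features. Let $I_i$ be the set of
instructions other than the zero tests of $i$, and put
\[
  T_i=I_i^*\,\bigl(\op{\epsilon:\Used_i}\ \cup\ e\,b^*\op{\epsilon:\Back}\bigr).
\]
Let $R$ describe the instruction sequences that lead from the initial to the
halting state of the finite control, with $\op{T_j}$ inserted after every
transfer to $j$. The clause is
\[
  x\ \bigl(\op{b^*T_0}\,b\bigr)^*\,R\ e\ x .
\]
The test says that every node has exactly one outgoing edge, that a node has
the sort $\Used_i$ iff its edge is a transfer from $i$, and that every node with
an outgoing $b$ has the sort $\Back$.

The minimal model of an instance is a cycle $b^nre$, where $r$ is an instruction
sequence, possibly with trees attached. In a solution there are no such trees,
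so all nested paths follow the cycle. Call a nested path that uses $T_i$ a
\emph{unit} of counter $i$. At the start of $r$ there are $n$ units, all of
counter $0$. A unit of $i$ either stops just before a transfer from $i$, or runs
to the end of $r$ and then marks one node as $\Back$. So no unit of $i$ is
present at a zero test of $i$. At each transfer from $i$ to $j$, at least one
unit of $i$ stops and exactly one unit of $j$ starts. Since $n$ nodes must be
marked as $\Back$, at least $n$ units reach the end. Hence exactly one unit
stops at each transfer, and $r$ is a halting computation from $(n,0,0)$.
Conversely, such a computation gives a solution, in which the $n$ remaining
units mark the $n$ nodes with an outgoing $b$.

For the second claim, take a lossy counter machine, i.e., one with increments,
decrements and zero tests whose counters may also decrease spontaneously.
Reachability of a control state from zero counters is not primitive recursive
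for these machines~\cite{Sch10}. Use the clause $x\,R\,e\,y$, where $R$ now has
$\op{I_i^*(\epsilon\cup\op{\epsilon:\Used_i})}$ after every increment of $i$.
Test that every node has at most one outgoing edge, and that it has the sort
$\Used_i$ iff it has an outgoing decrement of $i$. All minimal models are trees.
In a solution, units may stop anywhere, at least one unit of $i$ stops at each
decrement of $i$, and none passes a zero test of $i$. So there is a solution iff
there is a lossy computation reaching the control state.
\end{proof}

\section{Controlling Threads with Anchored Equations}

We now come to the main result. With anchored equations alone, there are no
units to be counted. What we exploit instead is the order in which equations
become effective. If a part of a path is known to return to $x$, the equations
on the next part are equations about paths from $x$. These may in turn show
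that a part of another path returns to $x$. We first describe this as a system
of threads that wait for each other, and then use the waiting to synchronize
them.

In this section, $[f]$ abbreviates $\op{f\doteq x}$. The features are the
letters of two disjoint alphabets $\Gamma$ and $\Lambda$, and one further letter
$\dagger$. A \emph{lock} is a word in $\Gamma^*\Lambda$. A \emph{pass} is a word
over $\Gamma\cup\{[\ell]\mid\ell\in\Lambda\}$ followed by one letter of
$\Lambda$. Its spine is a lock, for which the pass \emph{waits}. For each of its
prefixes of the form $v[\ell]$, it \emph{posts} the lock $\spine(v)\ell$. A
\emph{thread} is a non-empty sequence of passes. A \emph{system} is a list
$T_1,\dots,T_k$ of threads such that
\begin{itemize}
\item[(Th1)] passes of different threads never wait for the same lock, and
\item[(Th2)] no pass posts the lock for which it waits.
\end{itemize}
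The thread $T_k$ is the \emph{master}.

At the start of a \emph{run}, every thread has \emph{entered} its first pass. A
lock is \emph{open} if it is posted by some pass that has been entered so far.
In a \emph{move}, a thread whose current pass waits for an open lock
\emph{completes} this pass and enters its next one, if there is one. Thus a pass
posts its locks before it waits. The system \emph{succeeds} if in some run the
master completes its last pass. With $f_1,\dots,f_r$ listing all features, the
\emph{word} of the system is
\[
  W=T_1\,[\dagger]\dagger\ \cdots\ T_{k-1}\,[\dagger]\dagger\ \,
  T_k\,[f_1]\cdots[f_r].
\]
Let $G_1$ be the graph with one node, on which every feature is a loop.

\begin{lemma}\label{threads}
If the system succeeds, the minimal model of $xWy$ is $G_1$. Otherwise $x$ and
$y$ denote different nodes in it.
\end{lemma}

\begin{proof}
In every model of $xWy$, each thread is read from $x$, since $[\dagger]\dagger$
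always leads to $x$. By induction along a run, every entered pass is read from
$x$, every open lock leads from $x$ to $x$, and every completed pass ends at
$x$. If the master completes its last pass, then $y=x$, and $[f_1]\cdots[f_r]$
makes every feature a loop at $x$.

Now suppose that the system does not succeed, and take a run that cannot be
extended. The \emph{rest} of a thread consists of its uncompleted passes
followed by its ending in $W$, which is $[\dagger]\dagger$ or
$[f_1]\cdots[f_r]$. The rest of the master contains at least one pass. Let
\[
 P=\{\spine(v)f\mid v[f]\mbox{ is a prefix of a completed pass or of a rest}\}.
\]
Every word in $P$ contains a letter outside $\Gamma$, and the locks in $P$ are
exactly the open locks. Define a structure whose nodes are the paths that have
no prefix in $P$. Let $x$ denote $\epsilon$, and let $f$ lead from $v$ to
$\epsilon$ if $vf\in P$, and to $vf$ otherwise.

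A completed pass can be read from $x$ and ends at $x$. Indeed, the proper
prefixes of its lock are nodes, and both its lock and the locks it posts are
in~$P$.

Next consider a rest whose passes wait for the locks $z_1,\dots,z_j$, with
$j\ge1$. We claim that no prefix $z$ of $z_1\cdots z_j$ is in $P$. Such a $z$
would contain a letter outside $\Gamma$, and so begin with $z_1$. It cannot be
$z_1$, which is not open. Hence $z=\spine(v)f$, where $\spine(v)$ begins with
$z_1$ and $v[f]$ is a prefix of a rest. By (Th1), this is the rest under
consideration. So in this rest, $[f]$ occurs inside a pass and the next feature
is $f$. This pass posts its own lock, contrary to (Th2).

By the claim, reading these passes from $x$ visits the prefixes of
$z_1\cdots z_j$. All anchored equations in the rest hold there by the
definition of $P$. The same applies to a rest that consists only of
$[\dagger]\dagger$. So every rest other than the master's returns to $x$, and
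the master's rest ends at a non-empty path. If $y$ denotes this path, we have a
model of $xWy$ with $x\neq y$. The minimal model maps into it.
\end{proof}

Next we put a recursively enumerable language $K\subseteq\Delta_0^+$ into a
convenient form, using the usual encoding of derivations by two tracks.
Reversing the productions of a type-0 grammar gives rewrite rules $l\to r$ over
an alphabet $\Delta_1\supseteq\Delta_0$ and a letter $Z$ such that $s\in K$ iff
$s\Rightarrow^*Z$. Let $\Delta=\Delta_1\cup\{\#,\diamond\}$, let $\bar\Delta$ be
a barred copy of $\Delta$, and let $\Gamma=\Delta\cup\bar\Delta$. The two
\emph{tracks} of a word over $\Gamma$ are its subsequence of unbarred letters
and its subsequence of barred letters, the latter with the bars removed. Put
$C=\bigcup_{a\in\Delta_1}\bar aa$ and
\[
 R_0=\#\,\Bigl(C^*\,\bigl(\textstyle\bigcup_{l\to r}\bar l\,r\bigr)\,C^*\,
 \bar\#\,\#\Bigr)^*\,\bar Z\,\bar\# .
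\]
The tracks of a word in $sR_0$ have the form $s\#\beta_1\#\cdots\beta_k\#$ and
$\alpha_1\#\cdots\alpha_k\#Z\#$, where $\alpha_i\Rightarrow\beta_i$, and all
such pairs occur. So $s\in K$ iff some word in $sR_0$ has equal tracks. Now
insert $\diamond$ after every unbarred letter and $\bar\diamond$ after every
barred one. This turns $s$ into a word $\hat s$ and $R_0$ into a regular set
$R$. Still $s\in K$ iff some $w\in\hat sR$ has equal tracks. Moreover, no track
of a word in $\hat sR$ has two adjacent equal letters.

It remains to build threads that compare the two tracks of $w$. There will be
one \emph{worker} for each $a\in\Delta$, which removes occurrences of $a$ from
the ends of the tracks. The master and the workers will be able to move only
one at a time, and every change between them will be paid for from a budget
given by $w$. The budget suffices only if both tracks are removed in the same
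order.

For $\Theta\subseteq\Gamma$, a \emph{$\Theta$-word} is a word over $\Gamma$ that
is empty or ends in a letter of $\Theta$. Its \emph{level} is the number of its
letters in $\Theta$. If $u$ is a non-empty $\Theta$-word, then $u^-$ is the
prefix of $u$ that is a $\Theta$-word of the next lower level. Let $\Lambda$
consist of $p,\bar p,c,g$ and of $m_a,n_a,d_a,g_a$ for $a\in\Delta$. We use the
following sets of passes, where $u$ ranges over $\Gamma^*\Theta'$.
\[
\begin{array}{l|l|l|l|l}
 & \Theta & \Theta' & \mbox{waits for} & \mbox{posts}\\ \hline
\Take_a & \{a,\bar a\} & \{a,\bar a\} & u\,m_a & u^-n_a\\
\Give_a & \{a,\bar a\} & \{a,\bar a\} & u\,n_a & u^-m_a\\
\Pop_a & \Delta & \{a\} & u\,p & u^-p\\
\overline{\Pop}_a & \bar\Delta & \{\bar a\} & u\,\bar p & u^-\bar p
\end{array}
\]
Each set is regular: the passes that wait for $u\ell$ and post $u^-\ell'$ are
described by
$(\epsilon\cup\Gamma^*\Theta)\,[\ell']\,(\Gamma\setminus\Theta)^*\,\Theta'\,\ell$.
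In addition, let $\Close$ be the regular set of passes that wait for some lock
$vc$ and post $un_a$ for all prefixes $u$ of $v$, including $\epsilon$ and $v$,
and all $a\in\Delta$.

Our systems have the following threads, where $\Delta=\{a_1,\dots,a_j\}$ and a
single letter of $\Lambda$ is a pass that posts nothing.
\begin{itemize}
\item The \emph{guesser} has one pass, with a spine $wg$ for some
  $w\in\hat sR$. It posts $wc$, $w_1p$ and $w_2\bar p$, where $w_1$ and $w_2$
  are the longest prefixes of $w$ that are a $\Delta$-word and a
  $\bar\Delta$-word, respectively.
\item The \emph{worker} $a$ is a thread in
  $n_a\,(\Pop_a\cup\overline{\Pop}_a\cup\Give_a)^*\,[d_a]\,g_a$.
\item The \emph{master} is a thread in
  $(\bigcup_a\Take_a)^*\;p\;\bar p\;\Close\;d_{a_1}\cdots d_{a_j}$.
\end{itemize}
Conditions (Th1) and (Th2) hold. For (Th1), note that a lock $up$ or $u\bar p$
belongs to the master if $u$ is empty, and otherwise to the worker determined
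by the last letter of $u$. The guesser never moves, since its lock is never
posted.

\begin{lemma}\label{schedule}
Let the guesser have the spine $wg$. The workers and the master can be chosen so
that the system succeeds iff the two tracks of $w$ are equal.
\end{lemma}

\begin{proof}
Suppose that the tracks are equal, and that $a$ occurs $t_a$ times in each. Let
$u_{a,0}=\epsilon,u_{a,1},\dots,u_{a,2t_a}$ be the prefixes of $w$ that are
$\{a,\bar a\}$-words, in order of length. We go through the common track from
right to left, with one round for each letter. Before the $i$-th round for $a$,
the worker $a$ waits for $u_{a,2i-2}n_a$. The master enters the pass of
$\Take_a$ that waits for $u_{a,2i-1}m_a$, and so opens the worker's lock. The
worker then runs through one pass of $\Pop_a$ and one of $\overline{\Pop}_a$,
whose locks were posted in the previous round or by the guesser. Next it enters
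the pass of $\Give_a$ that waits for $u_{a,2i}n_a$, which opens the master's
lock. After the last round, the locks $p$ and $\bar p$ are open. The master
completes these passes and the pass of $\Close$ that waits for $wc$. This
releases all workers, which enter their last passes and open the locks $d_a$.
So the system succeeds.

Conversely, take a successful run. Let $\rho$ be its initial part, up to and
including the move with which the master enters its pass in $\Close$.

\emph{Only one thread can move at a time.}
Call an entered pass an \emph{$a$-debt} if it waits for a lock $um_a$ or $un_a$.
Its level is that of the $\{a,\bar a\}$-word $u$. The first pass of worker $a$
is an $a$-debt of level $0$. Consider the situation just before a move of
$\rho$, and let $h_a$ be the highest level of an $a$-debt. So far, locks ending
in $m_a$ or $n_a$ have been posted only by $a$-debts, and their level is below
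$h_a$. So an $a$-debt of level $h_a$ waits for a lock that is not open. It is
therefore the current pass of the master or of worker $a$, and its thread cannot
move. In particular, all $a$-debts of the thread that does move have a level
below $h_a$. As a thread has only one current pass, we obtain:
\begin{itemize}
\item[(i)] If the master moves, every worker $a$ is at an $a$-debt of level
  $h_a$.
\item[(ii)] If worker $a$ moves, the master is at an $a$-debt of level $h_a$,
  and every other worker $b$ is at a $b$-debt of level $h_b$.
\end{itemize}
A \emph{turn} of $a$ is a maximal block of consecutive moves of worker $a$ in
$\rho$. By (ii), two different workers cannot move in direct succession. So
every turn is followed by a move of the master. Let $t_a$ be the number of turns
of $a$, and let $\tau\in\Delta^*$ list the workers of all turns in temporal
order.

\emph{There are at most $|w|/2$ turns.}
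When worker $a$ moves, all its $a$-debts have a level below $h_a$. So $h_a$ is
positive, and by (i) it is larger than at any earlier move of the master. In the
same way, by (ii), $h_a$ is larger at a move of the master than at any earlier
move of worker $a$. Hence $h_a\ge2t_a$ at the last move of $\rho$. At that
moment, worker $a$ waits for a lock $un_a$ of level $h_a$ that is not open.

The master later completes its pass in $\Close$. This pass must wait for $wc$,
the only lock ending in $c$ that is ever posted. The master also completes the
pass $d_a$, so worker $a$ must reach its last pass, and $un_a$ must be opened.
No further pass of $\Take_a$ is entered, so $un_a$ is posted by the pass in
$\Close$. Hence $u$ is a prefix of $w$, and $w$ contains at least $2t_a$ letters
from $\{a,\bar a\}$. Summing over $a$ gives $2|\tau|\le|w|$.

\emph{Each reversed track is a subsequence of $\tau$.}
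By (i) and (ii), no other thread can move in $\rho$ while worker $a$ is at a
pass of $\Pop_a$. So every such pass that is entered in $\rho$ is completed
within the same turn. The lock $p$ is opened in $\rho$, since the master
completes the pass $p$. A lock $up$ that is open in $\rho$ was posted either by
the guesser, or by a pass that waits for some $u'p$ with $(u')^-=u$. In the
second case, $u'p$ was opened before that pass was completed.

Tracing back from the lock $p$, the levels increase, so we end at the guesser's
lock $w_1p$. We obtain passes $P_1,\dots,P_N$, where $N$ is the length of the
first track. The pass $P_i$ waits for $u_ip$, where $u_i$ is the prefix of $w$
that is a $\Delta$-word of level $i$, and $P_{i+1}$ is entered before $P_i$ is
completed. Moreover, $P_i$ belongs to the worker given by the $i$-th letter of
the first track. Since adjacent letters of the track differ, $P_{i+1}$ lies in a
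strictly earlier turn than $P_i$. So the reversed first track is a subsequence
of $\tau$. The same argument with $\bar p$ applies to the second track.

The lengths of the two tracks add up to $|w|\ge2|\tau|$. Hence both reversed
tracks are equal to $\tau$.
\end{proof}

List the guesser first. Its pass begins with $\hat s$, and all its off-path
constraints come after $\hat s$. So the words of all our systems form a set
$\hat sL$, where the path expression $L$ does not depend on $s$.
Lemmas~\ref{threads} and~\ref{schedule} now give the following.

\begin{theorem}\label{anchored}
For every recursively enumerable $K\subseteq\Delta_0^+$ there is a path
expression $L$, all of whose off-path constraints have the form $\op{f\doteq x}$
for a single feature $f$, such that the following are equivalent for every
$s\in\Delta_0^+$:
\begin{enumerate}
\item $s\in K$;
\item the constraint $x\,\hat sL\,y$ has a solution for the test $x=y$;
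\item the one-node graph $G_1$ is the minimal model of an instance of
  $x\,\hat sL\,y$.
\end{enumerate}
In particular, solvability is undecidable for one uncertainty constraint with
anchored equations and one constraining equation.
\end{theorem}

\begin{corollary}\label{re}
If cyclic f-structures are admitted, every recursively enumerable set $K$ of
non-empty strings is generated by an off-line parsable grammar whose off-path
constraints are anchored equations. Each string has one constituent structure,
and this contains one uncertainty constraint. The grammar can be chosen to use
one constraining equation per sentence, or to use none and rely on coherence.
\end{corollary}

\begin{proof}
Take a new feature $\rt$ and, for $a\in\Delta_0$, the following rules. The
annotations belong to the rightmost daughter.
\[
\begin{array}{ll}
S\to T & {\uparrow}={\downarrow},\quad ({\uparrow}\ \rt)={\uparrow}\\
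T\to a\ T & ({\uparrow}\ a\,{\diamond})={\downarrow},\quad
            ({\downarrow}\ \rt)=({\uparrow}\ \rt)\\
T\to A_a & ({\uparrow}\ a\,{\diamond}\,L)={\downarrow},\quad
            {\downarrow}=_c({\uparrow}\ \rt)\\
A_a\to a &
\end{array}
\]
In $L$, write each $[f]$ as $({\rightarrow}\ f)=({\uparrow}\ \rt)$ on the
preceding feature. Let $x$ and $y$ be the f-structures of $S$ and $A_a$. For a
string $s$, the defining equations amount to $x\,\hat sL\,y$ together with some
$\rt$-edges. These all lead to $x$, so they cause no identifications. The
constraining equation is the test $x=y$. With no feature declared governable,
Theorem~\ref{anchored} shows that the grammar generates $K$.

For the second version, drop the constraining equation, declare all features of
$L$ governable, and give $x$ a semantic form that governs all of them. If the
system succeeds, there is only one f-structure node, and it is complete and
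coherent. Otherwise $y\neq x$ by Lemma~\ref{threads}. Then $y$ has governable
features, because of the ending $[f_1]\cdots[f_r]$, but no semantic form. So it
is incoherent.
\end{proof}

Conversely, the language of any grammar of this kind is recursively enumerable,
since the instances of a clause can be enumerated and tested one by one.

\section{A Stricter Notion of Minimality}

Theorems~\ref{nested} and~\ref{anchored} rely on cycles, and on the convention
that every instance has its own minimal model. Theorem~\ref{acyclic} shows what
happens if we give up the former. We finally consider giving up the latter.

Call a feature graph $G$ a \emph{strictly minimal} model of $\phi$ if it
satisfies $\phi$, and every feature graph that satisfies $\phi$ and maps into
$G$ is isomorphic to $G$. Such a $G$ is the minimal model of an instance. In the
definition, it suffices to compare $G$ with the minimal models of instances,
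since one of them maps into each model of $\phi$.

\begin{theorem}\label{strict}
It is decidable whether a clause without local equations has a strictly minimal
model, cyclic or not, that passes a given test.
\end{theorem}

\begin{proof}
Call a feature graph \emph{tree-like} if every unnamed node has exactly one
incoming edge. The minimal model $M$ of an instance is tree-like. To see this,
keep the named nodes of $M$, and take a separate copy of an unnamed node for
each path that reaches it from a named node through unnamed nodes only. In the
resulting structure $M'$, the same paths are defined from each variable as in
$M$, and they reach the same sorts and variables. Without local equations, this
implies that $M'$ satisfies the instance. So $M$ and $M'$ map into each other
and are isomorphic.

The \emph{unfolding} of a feature graph $G$ is the possibly infinite tree
consisting of a root and all $f_xu$ such that the path $u$ is defined from $x$
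in $G$. The node $f_xu$ is labelled with the sorts and variables of the end of
$u$. The \emph{code} of a tree-like graph is the following finite part of its
unfolding. It contains the root and all $f_x$. If $x$ is the first variable that
denotes its node, in a fixed order of $X$, it also contains all $f_xu$ such that
$u$ has no named inner node. Tree-like graphs are isomorphic iff their codes are
equal. The codes form an MSO-definable set, and decoding is an MSO transduction.
Satisfaction of $\phi$ is expressible in MSO, as a nested reachability property.

A tree-like $H$ maps into $G$ iff the nodes and labels of its code are contained
in the unfolding of $G$. So a tree-like model $G$ of $\phi$ is strictly minimal
iff every code that is contained in the unfolding of $G$, and whose graph
satisfies $\phi$, is the code of $G$. This is an MSO sentence about the
unfolding. Indeed, the code of $G$ is definable there, and a prefix-closed set
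is finite iff it contains no infinite branch. By the theorem of Courcelle and
Walukiewicz~\cite{CW98}, every MSO sentence about the unfolding of a rooted graph
is effectively equivalent to an MSO sentence about the graph. We add $\phi$ and
the test, translate the result into a sentence about codes, and check whether
the corresponding regular set of trees is empty.
\end{proof}

Strict minimality changes the meaning of some grammars. For instance, an
optional defining equation can no longer be used merely to satisfy a
constraining one. Under the usual convention, a parser that is complete and
terminating for all grammars with anchored equations does not exist. One
obtains such a parser by requiring f-structures to be acyclic, or by restricting
defining off-path constraints to atomic values.

\begin{thebibliography}{99}\small

\bibitem{ACJT96} P.~A. Abdulla, K.~\v{C}er\=ans, B.~Jonsson, and Y.-K. Tsay.
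General decidability theorems for infinite-state systems.
In \emph{Proc. LICS}, 1996.

\bibitem{Asu12} A.~Asudeh.
\emph{The Logic of Pronominal Resumption}. Oxford University Press, 2012.

\bibitem{BBNNS93} F.~Baader, H.-J. B\"urckert, B.~Nebel, W.~Nutt, and G.~Smolka.
On the expressivity of feature logics with negation, functional uncertainty, and
sort equations. \emph{Journal of Logic, Language and Information}, 2:1--18, 1993.

\bibitem{Bac94} R.~Backofen.
Regular path expressions in feature logic.
\emph{Journal of Symbolic Computation}, 17, 1994.

\bibitem{Bac96} R.~Backofen.
Controlling functional uncertainty.
In \emph{Proc. ECAI}, 1996. arXiv:cmp-lg/9608002.

\bibitem{BLMV08} P.~A. Bonatti, C.~Lutz, A.~Murano, and M.~Y. Vardi.
The complexity of enriched $\mu$-calculi.
\emph{Logical Methods in Computer Science}, 4(3), 2008.

\bibitem{CE12} B.~Courcelle and J.~Engelfriet.
\emph{Graph Structure and Monadic Second-Order Logic}.
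Cambridge University Press, 2012.

\bibitem{CW98} B.~Courcelle and I.~Walukiewicz.
Monadic second-order logic, graph coverings and unfoldings of transition systems.
\emph{Annals of Pure and Applied Logic}, 92, 1998.

\bibitem{Dal93} M.~Dalrymple.
\emph{The Syntax of Anaphoric Binding}. CSLI Publications, 1993.

\bibitem{FS01} A.~Finkel and Ph.~Schnoebelen.
Well-structured transition systems everywhere!
\emph{Theoretical Computer Science}, 256, 2001.

\bibitem{GS66} S.~Ginsburg and E.~H. Spanier.
Semigroups, Presburger formulas, and languages.
\emph{Pacific Journal of Mathematics}, 16, 1966.

\bibitem{GV99} Y.~Gurevich and A.~Voronkov.
Monadic simultaneous rigid $E$-unification.
\emph{Theoretical Computer Science}, 222, 1999.

\bibitem{KB82} R.~M. Kaplan and J.~Bresnan.
Lexical-Functional Grammar: A formal system for grammatical representation.
In J.~Bresnan, editor, \emph{The Mental Representation of Grammatical Relations}.
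MIT Press, 1982.

\bibitem{KM88} R.~M. Kaplan and J.~T. Maxwell III.
An algorithm for functional uncertainty. In \emph{Proc. COLING}, 1988.

\bibitem{KZ89} R.~M. Kaplan and A.~Zaenen.
Long-distance dependencies, constituent structure, and functional uncertainty.
In M.~Baltin and A.~Kroch, editors, \emph{Alternative Conceptions of Phrase
Structure}. University of Chicago Press, 1989.

\bibitem{MMV24} U.~Mathur, D.~Mestel, and M.~Viswanathan.
The decision problem for regular first-order theories. arXiv:2410.17185, 2024.

\bibitem{May03} R.~Mayr.
Undecidable problems in unreliable computations.
\emph{Theoretical Computer Science}, 297, 2003.

\bibitem{Min67} M.~L. Minsky.
\emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{Par66} R.~J. Parikh.
On context-free languages. \emph{Journal of the ACM}, 13, 1966.

\bibitem{PR73} P.~S. Peters and R.~W. Ritchie.
On the generative power of transformational grammars.
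\emph{Information Sciences}, 6, 1973.

\bibitem{Sch10} Ph.~Schnoebelen.
Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets.
In \emph{Proc. MFCS}, 2010.

\bibitem{TW68} J.~W. Thatcher and J.~B. Wright.
Generalized finite automata theory with an application to a decision problem of
second-order logic. \emph{Mathematical Systems Theory}, 2, 1968.

\bibitem{Wed14} J.~Wedekind.
On the universal generation problem for unification grammars.
\emph{Computational Linguistics}, 40(3), 2014.

\bibitem{WK20} J.~Wedekind and R.~M. Kaplan.
Tractable Lexical-Functional Grammar.
\emph{Computational Linguistics}, 46(3), 2020.

\end{thebibliography}

\end{document}
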